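\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Corrected Devroye--Mitran--Tarokh Rate Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monemizadeh \cite{Mon} enlarged seven of the bounds in the achievable rate region of Devroye, Mitran, and Tarokh \cite{DMT} for the two-user discrete memoryless cognitive interference channel. We give a short, self-contained proof that the whole corrected region is achievable. Each codebook is a random set whose members are chosen by independent coin tosses, and the encoders take the first member with a prescribed joint type. One counting estimate then gives all fourteen decoding bounds. No covering, packing, or Markov lemma is invoked.
\end{abstract}

\section{Introduction}
In the cognitive interference channel (CIC), two transmitters send independent messages to their own receivers, and the secondary transmitter knows the primary message in advance. The first achievable region for this channel is due to Devroye, Mitran, and Tarokh (DMT) \cite{DMT}. Monemizadeh \cite[Th.~2]{Mon} added mutual information terms to seven of its bounds. The same seven bounds, with the binning rates eliminated, are special cases of bounds stated by Hodtani \cite[Th.~3]{Hod}.

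The proof in \cite{Mon} lists fourteen decoding error events, evaluates seven of them one at a time, and relies on \cite{DMT} for the other seven and for the encoder. A complete analysis of that scheme must also show that two separately selected codewords are jointly typical, and must handle the unselected codewords in the transmitted bins, which depend on the selection. Regions of this kind can be reached by general methods as well, but each needs tools of its own. The coding theorems in \cite{RTD,LC} analyze superposed codebooks with joint covering. The source-coding methods in \cite{MM,OSRB} combine a Slepian--Wolf theorem with a theorem that bin indices are almost uniform. One-shot methods use stochastic likelihood coders \cite{YAG}, or the Poisson matching lemma and its refinement \cite{LA,LL}.

We use a code whose analysis needs none of these tools. Its encoders fail only if a long run of independent coin tosses fails. The selected sequences have the desired joint type by construction, and selecting them cannot make any competing codeword more likely. The only outside facts needed are Stirling's formula, Chebyshev's inequality, and basic properties of entropy.

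The ingredients have precedents. Searching a bin for a compatible sequence is the idea of Gel'fand and Pinsker \cite{GP}; see \cite{Sca} for a constant-composition version, and \cite{Hod} and \cite[Sec.~V-E]{RTD} for successive searches in the CIC. Our count of competing sequences is that of Cover's proof of the Slepian--Wolf theorem \cite{Cov}. The closest work in spirit is \cite{MM,OSRB}, where channel coding bounds are likewise read as Slepian--Wolf conditions. What we contribute is the direct construction and its analysis; the region is not new.

\section{Preliminaries}
The discrete memoryless CIC (DM-CIC) has transition probabilities $p(y_1,y_2|x_1,x_2)$. All alphabets, including the auxiliary ones, are finite, and logarithms are to base two. Each message is split into a private and a common part. The four parts $m_j$ are independent and uniform, and are indexed by the ordered set
\[
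\mathcal J=\{1p<1c<2c<2p\}.
\]
Transmitter $TX1$ maps $(m_{1p},m_{1c})$ to $x_1^n$, and $TX2$ maps all four parts to $x_2^n$. From $y_k^n$, receiver $RXk$ estimates the parts indexed by $\mathcal D_k$, where
\[
\mathcal D_1=\{1p,1c,2c\},\qquad \mathcal D_2=\{1c,2c,2p\}.
\]
A quadruple $(R_j)_{j\in\mathcal J}$ is \emph{achievable} if, for every $\eta>0$ and all large $n$, there is a code in which each $m_j$ takes at least $2^{n(R_j-\eta)}$ values and the average error probability is at most $\eta$. The slack in the rates is the usual passage to the closure, needed because the bounds below are not strict. If a quadruple is achievable, then $(R_{1p}+R_{1c},R_{2p}+R_{2c})$ lies in the capacity region.

The result to be proved is the following. Its bounds are numbered (3.1)--(3.16) in \cite{Mon}.

\medskip
\textit{Theorem 1 (\cite[Th.~2]{Mon}):} Let $\mathcal P^{DMT}$ consist of the distributions of the form
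\begin{multline}
p(q)\,p(u_{1c}|q)\,p(u_{1p}|q)\,p(x_1|q,u_{1c},u_{1p})\\
\times p(u_{2c}|q,u_{1c},u_{1p})\,p(u_{2p}|q,u_{1c},u_{1p})\,p(x_2|q,u_{2c},u_{2p}).
\label{eq:pmf}
\end{multline}
Suppose that, for some $p\in\mathcal P^{DMT}$, the non-negative numbers $R_{1p},R_{1c},R_{2c},R_{2p},R'_{2c},R'_{2p}$ satisfy
{\footnotesize
\begin{align}
R'_{2c}&\ge I(U_{2c};U_{1p},U_{1c}|Q)\tag{2.1}\\
R'_{2p}&\ge I(U_{2p};U_{1p},U_{1c}|Q)\tag{2.2}\\
R_{1p}&\le I(Y_1;U_{1p}|U_{1c},U_{2c},Q)+I(U_{2c};U_{1p}|U_{1c},Q)\tag{2.3}\\
R_{1c}&\le I(Y_1;U_{1c}|U_{1p},U_{2c},Q)+I(U_{2c};U_{1c}|U_{1p},Q)\tag{2.4}\\
R_{2c}+R'_{2c}&\le I(Y_1;U_{2c}|U_{1p},U_{1c},Q)+I(U_{1p},U_{1c};U_{2c}|Q)\tag{2.5}\\
R_{1p}+R_{1c}&\le I(Y_1;U_{1p},U_{1c}|U_{2c},Q)+I(U_{2c};U_{1p},U_{1c}|Q)\tag{2.6}\\
R_{1p}+R_{2c}+R'_{2c}&\le I(Y_1;U_{1p},U_{2c}|U_{1c},Q)+I(U_{2c};U_{1c}|U_{1p},Q)+I(U_{2c};U_{1p}|Q)\tag{2.7}\\
R_{1c}+R_{2c}+R'_{2c}&\le I(Y_1;U_{1c},U_{2c}|U_{1p},Q)+I(U_{2c};U_{1p}|U_{1c},Q)+I(U_{2c};U_{1c}|Q)\tag{2.8}\\
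R_{1p}+R_{1c}+R_{2c}+R'_{2c}&\le I(Y_1;U_{1p},U_{1c},U_{2c}|Q)+I(U_{2c};U_{1p},U_{1c}|Q)\tag{2.9}\\
R_{2p}+R'_{2p}&\le I(Y_2;U_{2p}|U_{2c},U_{1c},Q)+I(U_{2c},U_{1c};U_{2p}|Q)\tag{2.10}\\
R_{2c}+R'_{2c}&\le I(Y_2;U_{2c}|U_{2p},U_{1c},Q)+I(U_{2p},U_{1c};U_{2c}|Q)\tag{2.11}\\
R_{1c}&\le I(Y_2;U_{1c}|U_{2p},U_{2c},Q)+I(U_{2p},U_{2c};U_{1c}|Q)\tag{2.12}\\
R_{2p}+R'_{2p}+R_{2c}+R'_{2c}&\le I(Y_2;U_{2p},U_{2c}|U_{1c},Q)+I(U_{1c};U_{2p},U_{2c}|Q)+I(U_{2p};U_{2c}|Q)\tag{2.13}\\
R_{2p}+R'_{2p}+R_{1c}&\le I(Y_2;U_{2p},U_{1c}|U_{2c},Q)+I(U_{2c};U_{2p},U_{1c}|Q)+I(U_{2p};U_{1c}|Q)\tag{2.14}\\
R_{2c}+R'_{2c}+R_{1c}&\le I(Y_2;U_{2c},U_{1c}|U_{2p},Q)+I(U_{2p};U_{2c},U_{1c}|Q)+I(U_{2c};U_{1c}|Q)\tag{2.15}\\
R_{2p}+R'_{2p}+R_{2c}+R'_{2c}+R_{1c}&\le I(Y_2;U_{2p},U_{2c},U_{1c}|Q)+I(U_{2p},U_{2c};U_{1c}|Q)+I(U_{2p};U_{2c}|Q).\tag{2.16}
\end{align}
}%
\setcounter{equation}{2}%
Then
\begin{itemize}
\item[(i)] the quadruple $(R_{1p},R_{1c},R_{2c},R_{2p})$ is achievable for the DM-CIC;
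\item[(ii)] the pair $(R_{1p}+R_{1c},R_{2p}+R_{2c})$ lies in its capacity region.
\end{itemize}

\medskip
The \emph{type} of a tuple of $n$-sequences is its joint empirical distribution. Let $\pi$ be a type on $\mathcal V\times\mathcal W$, and let $w^n$ have the corresponding marginal type. The number of $v^n$ for which $(v^n,w^n)$ has type $\pi$ is a product of multinomial coefficients, which Stirling's formula evaluates as
\begin{equation}
\prod_{w}\frac{(n\pi(w))!}{\prod_v (n\pi(v,w))!}=2^{nH_\pi(V|W)+O(\log n)}.
\label{eq:count}
\end{equation}
The implied constant depends only on the alphabets.

\section{Main Results}
Write $U_S=(U_j)_{j\in S}$ and $U_{<j}=(U_i)_{i<j}$. For $S\subseteq\mathcal D_k$ let $\bar S=\mathcal D_k\setminus S$, and define
\[
h_j=H(U_j|U_{<j},Q),\qquad H_{k,S}=H(U_S|U_{\bar S},Y_k,Q).
\]
These two quantities explain the region. An encoder has about $2^{nh_j}$ admissible choices for its $j$th sequence, so it is enough to allot each message a random fraction, about $2^{-nh_j}$, of all sequences. A receiver that is in doubt about the sequences indexed by $S$ sees about $2^{nH_{k,S}}$ alternatives, and the codebooks must be sparse enough to miss them all.

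\medskip
\textit{Theorem 2:} Let $p\in\mathcal P^{DMT}$. A non-negative quadruple $(R_j)_{j\in\mathcal J}$ is achievable for the DM-CIC if
\begin{equation}
H_{k,S}+\sum_{j\in S}(R_j-h_j)\le 0
\qquad\text{for } k=1,2 \text{ and all nonempty } S\subseteq\mathcal D_k.
\label{eq:main}
\end{equation}

\medskip
\textit{Remark 1 (Theorem 2 implies Theorem 1):} Set $R'_{1p}=R'_{1c}=0$. The list (2.3)--(2.16) has one bound for each pair $(k,S)$, namely
\begin{equation}
\sum_{j\in S}(R_j+R'_j)\le I(Y_k;U_S|U_{\bar S},Q)+\Big[\sum_{j\in S}H(U_j|Q)-H(U_S|U_{\bar S},Q)\Big].
\label{eq:form}
\end{equation}
Indeed, for $S=\{j\}$ the bracket is $I(U_j;U_{\bar S}|Q)$. For $|S|\ge2$ it is
\[
\sum_{j\in\mathcal D_k}H(U_j|Q)-H(U_{\mathcal D_k}|Q)=I(U_a;U_b|Q)+I(U_a,U_b;U_c|Q),
\]
where $a,b,c$ is any ordering of $\mathcal D_k$. This gives (2.10)--(2.16) directly, and it gives (2.3)--(2.9) by the chain rule and $I(U_{1p};U_{1c}|Q)=0$.

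The right side of \eqref{eq:form} equals $\sum_{j\in S}H(U_j|Q)-H_{k,S}$. Also $H(U_j|Q)-R'_j\le h_j$ for every $j$. This follows from (2.1) and (2.2), because \eqref{eq:pmf} gives $I(U_{1p};U_{1c}|Q)=I(U_{2p};U_{2c}|U_{1p},U_{1c},Q)=0$. Hence \eqref{eq:main} holds. Theorem~2 now yields (i), and (ii) follows from (i).

\medskip
\textit{Proof of Theorem 2:}

\textit{Codebook generation:} Fix $\delta>0$ and put
\[
N_j=\max\big\{1,\lfloor 2^{n(R_j-4\delta)}\rfloor\big\},\qquad
\theta_j=\min\big\{1,2^{-n(h_j-\delta)}\big\}.
\]
The codebook $\mathcal C_j$ is a random subset of $\{1,\dots,N_j\}\times\mathcal U_j^n$. Each message--sequence pair is included with probability $\theta_j$, independently over all pairs and all $j$.

Round each entry of $p(q,u_{\mathcal J})$ up or down to a multiple of $1/n$ so as to obtain a type $\pi_n$. Fix a sequence $q^n$, known to all terminals, whose type is the $Q$-marginal of $\pi_n$.

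\smallskip
\textit{Encoding:} The sequences $u_j^n$ are chosen in the order of $\mathcal J$. Given $u^n_{<j}$, let $\mathcal T_j$ be the set of $v^n\in\mathcal U_j^n$ for which the type of $(q^n,u^n_{<j},v^n)$ is the corresponding marginal of $\pi_n$. Scan $\mathcal T_j$ in lexicographic order, and let $u_j^n$ be the \emph{first} sequence with $(m_j,u_j^n)\in\mathcal C_j$.

The first two scans involve only the primary message. Thus $TX1$ can perform these two, and $TX2$ can perform all four. The transmitters then independently draw and send
\[
x_1^n\sim\prod_{t=1}^n p(x_{1,t}|q_t,u_{1c,t},u_{1p,t}),\qquad
x_2^n\sim\prod_{t=1}^n p(x_{2,t}|q_t,u_{2c,t},u_{2p,t}).
\]
A transmitter whose scan finds nothing sends a fixed word, and we count this as an error.

\smallskip
\textit{Decoding:} A \emph{candidate} at $RXk$ is any triple of message--sequence pairs $(\hat m_j,\hat u_j^n)_{j\in\mathcal D_k}$ for which the type of $(q^n,\hat u^n_{\mathcal D_k},y_k^n)$ is within $n^{-1/3}$ of $p(q,u_{\mathcal D_k},y_k)$ in every entry. The receiver outputs the messages of the first candidate, in a fixed order, whose three pairs all lie in their codebooks. If there is no such candidate, it outputs a fixed guess.

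\smallskip
\textit{Error analysis:} Fix the four messages. All estimates below are uniform in the messages and in the sequences on which we condition.

\smallskip
\textit{1) The scans succeed.} Suppose that the scans before the $j$th have succeeded. The set $\mathcal T_j$ is determined by the earlier codebooks, so it is independent of $\mathcal C_j$. By \eqref{eq:count} and continuity of entropy, it is nonempty and has $2^{nh_j+o(n)}$ elements. The scan fails with probability $(1-\theta_j)^{|\mathcal T_j|}$. This is zero if $\theta_j=1$, and is at most $\exp(-2^{n\delta+o(n)})$ otherwise.

\smallskip
\textit{2) The transmitted triple is a candidate.} Condition on successful scans with outcome $u^n_{\mathcal J}$. Then $(q^n,u^n_{\mathcal J})$ has type exactly $\pi_n$, and by \eqref{eq:pmf} the symbols of $y_k^n$ are independent with laws $p(y_k|q_t,u_{\mathcal J,t})$. Each entry of the type of $(q^n,u^n_{\mathcal D_k},y_k^n)$ therefore has mean $p(q,u_{\mathcal D_k},y_k)+O(1/n)$ and variance at most $1/n$. By Chebyshev's inequality, the transmitted triple is a candidate with probability $1-O(n^{-1/3})$.

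\smallskip
\textit{3) No candidate with a wrong message lies in the codebooks.} Condition also on $y_k^n$, which fixes the set of candidates. The outcome of the scans says exactly that the four chosen pairs are present in the codebooks and that the pairs scanned before them are absent. The output $y_k^n$ depends on the codebooks only through $u^n_{\mathcal J}$. Consequently the conditioning leaves the coin tosses independent, and \emph{every pair other than the chosen one lies in $\mathcal C_j$ with conditional probability $0$ or $\theta_j$}.

Group the candidates that have a wrong message according to the set
\[
S=\{j\in\mathcal D_k:(\hat m_j,\hat u_j^n)\ne(m_j,u_j^n)\}.
\]
Any set $S$ that occurs contains an index $i$ with $N_i\ge2$, and hence $N_i\le2^{n(R_i-4\delta)}$. Since $N_j\le 2^{nR_j}$ for all $j$, the messages $\hat m_S$ can be chosen in at most $2^{n(\sum_{j\in S}R_j-4\delta)}$ ways. The sequences $q^n$, $y_k^n$ and $\hat u^n_{\bar S}=u^n_{\bar S}$ are fixed, so $\hat u_S^n$ can be chosen in at most $2^{nH_{k,S}+o(n)}$ ways. To see this, sum \eqref{eq:count} over the polynomially many types within $n^{-1/3}$ of $p$ and use continuity of entropy. Each of these candidates lies in the codebooks with conditional probability at most $\prod_{j\in S}\theta_j$. The probability that at least one does is therefore at most
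\begin{equation}
2^{n(\sum_{j\in S}R_j-4\delta)}\cdot 2^{nH_{k,S}+o(n)}\cdot 2^{-n\sum_{j\in S}(h_j-\delta)}\le 2^{-n\delta+o(n)},
\end{equation}
by \eqref{eq:main} and $|S|\le3$. The sum over $(k,S)$ also tends to zero.

\smallskip
When the assertions in 1)--3) hold, both receivers decode correctly. Thus the error probability, averaged over the messages and the random choices, tends to zero. Regard $x_1^n$ as drawn in advance for each primary message, and $x_2^n$ for each message quadruple. Some realization of the codebooks and these inputs is then a deterministic code whose error probability is at most the average. Finally, $N_j\ge\frac12\,2^{n(R_j-4\delta)}$ and $\delta>0$ was arbitrary. This proves Theorem~2, and with it Theorem~1. \hfill$\blacksquare$

\end{document}
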